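# Instance-optimal Private Mean Estimation in Every Norm at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Liang and Yi gave a differentially private mean estimator whose $\ell_2$ error is proportional to the diameter of the dataset, and showed that the diameter is an instance-specific lower bound. That lower bound holds in every norm. We ask whether a single released vector can compete with it in all norms at once, and show that it can. For data in $[u]^d$ with $d\ge2$, the best optimality ratio is $d^{3/2}\sqrt{\log u/\rho}$ under $\rho$-zCDP and $d^2\log u/\varepsilon$ under $\varepsilon$-DP, up to factors polylogarithmic in $d$ alone. The same quantities give the number of records needed to release a point in the convex hull. The main tool finds a direction in which the data are thin, with an error that is only polylogarithmic in the dimension.

## 1 Introduction

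A published mean is used by many analysts, and they do not measure error in the same way. One cares about a single attribute, another about the difference of two nearly equal attributes, and a third about a Mahalanobis distance. Noise that is negligible for the first may be far too large for the second.

Let $\mathcal D=\{x_i\}_{i\le n}\subset[u]^d$, where $[u]=\{0,\dots,u-1\}$, and let $f(\mathcal D)=\frac1n\sum_ix_i$. Huang, Liang and Yi [HLY21] estimate $f(\mathcal D)$ under $\rho$-zCDP with $\ell_2$ error $\tilde O(\sqrt{d/\rho})\cdot w(\mathcal D)/n$, where $w(\mathcal D)$ is the Euclidean diameter. Their noise adapts to the scale of the data but is spherical, and they note that their method gives no Mahalanobis guarantee. We determine what it costs to adapt to the shape of the data as well, with no assumption on that shape.

### 1.1 Instance Optimality in Every Norm

An *in-neighbor* of $\mathcal D$ is obtained by overwriting one record with another record of $\mathcal D$. For small privacy parameters, every mechanism has error $\Omega(w(\mathcal D)/n)$ on $\mathcal D$ or on one of its in-neighbors [HLY21]. The proof uses only the triangle inequality. It therefore applies to any norm, with $w_{\|\cdot\|}(\mathcal D)=\max_{i,j}\|x_i-x_j\|$ in place of $w(\mathcal D)$.

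We say that $M$ has *optimality ratio $c$ in every norm* if, for every $\mathcal D$ and every norm,
$$\Pr\big[\|M(\mathcal D)-f(\mathcal D)\|\le c\cdot w_{\|\cdot\|}(\mathcal D)/n\big]\ge2/3 .$$
The mechanism is not told the norm. With $K(\mathcal D)=\operatorname{conv}\{x_i-x_j\}$, this is equivalent to
$$\Pr\Big[M(\mathcal D)-f(\mathcal D)\in\frac cn K(\mathcal D)\Big]\ge 2/3. \tag{1}$$
Indeed, the event in (1) implies the error bound in all norms simultaneously. Conversely, take the norm whose unit ball is the $\gamma$-neighborhood of $K(\mathcal D)$ and let $\gamma\to0$.

The set $K(\mathcal D)/n$ is the convex hull of the changes that in-neighbors make to the mean. So (1) asks the error to have the shape of the in-neighborhood. In particular, if all records satisfy an affine identity, then the output must satisfy it exactly, although the identity is itself private. Any mechanism that ends by adding full-dimensional noise has ratio $\infty$.

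### 1.2 Our Results

Throughout, $d,u\ge2$ and $0<\rho,\varepsilon\le1$. Theorems 3.1 and 4.1 give the following bounds on the best ratio. The lower bounds assume $u^d\ge2^{48}$.

| | Upper bound | Lower bound |
|---|---|---|
| $\rho$-zCDP | $O\big(d^{3/2}\log^2d\,\sqrt{\log(du)/\rho}\big)$ | $\Omega\big(d^{3/2}\sqrt{\log u/\rho}\big)$ |
| $\varepsilon$-DP | $O\big(d^{2}\log^2d\,\log(du)/\varepsilon\big)$ | $\Omega\big(d^{2}\log u/\varepsilon\big)$ |

The upper bounds have no additive error and do not grow with $n$. They require $n$ to be at least of the order of the ratio. When $n$ is below the lower bound, no finite ratio is possible.

The lower bound on the ratio already holds for Mahalanobis norms with condition number $\mathrm{poly}(du)$. Thus, under zCDP, passing from $\ell_2$ to this family costs a factor of about $d$, and passing on to all norms costs almost nothing more.

The same table describes the number of records needed to release a point of $\operatorname{conv}(\mathcal D)$ (Theorems 4.1 and 5.1). This is the affine-invariant form of the interior point problem in [HLY21], which asks only for a point of the bounding box.

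The difficulty in the upper bound is that a simplex with vertices in $[u]^d$ can have width $u^{-\Omega(d)}$. Fitting an ellipsoid by constant-factor rescalings then takes about $d\log u$ rounds, and releasing a noisy covariance matrix in each round loses a factor of $\sqrt d$. We instead sample a few thin directions from a Gibbs distribution with a logarithmic loss, which we analyze with the FKG inequality.

Our bounds concern accuracy. We do not know how to run the mechanism in polynomial time.

### 1.3 Related Work

For $d=1$ there is only one norm up to scaling, and the best ratio under $\varepsilon$-DP is of order $\log\log u/\varepsilon$ [DY23]. Our lower bound shows that the dependence on $u$ is exponentially larger for $d=2$. A different instance-specific benchmark is studied in [DKSS23]. Noise tailored to a convex body is studied in [HT10, NT24], where the body is public.

Private preconditioning [KLSU19, BDKU20] and covariance-aware mean estimation [BHS23, DHK23] adapt to an unknown shape for Gaussian or similarly well-behaved data. The private John ellipsoid of [MOS26] also relies on a regularity condition. We know of no earlier mechanism shown to satisfy (1) on all datasets.

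Beimel et al. [BMNS19] introduced the private convex hull problem. Under $(\varepsilon,\delta)$-DP, known sample bounds include $\tilde O(d^{2.5}2^{O(\log^*u)})$ [BMNS19] and $\tilde O(d^{5.5}\log^*u)$ [NTY25]; see also [KT26]. Faster algorithms use about $d^4\log u$ records [KSS20], or a larger polynomial number [KMMST24]. We know of no earlier nearly tight bound under zCDP. For pure DP, [BMNS19] prove a lower bound of the form $\Omega(\frac d\varepsilon\log|\mathcal X|)$ for a finite domain $\mathcal X$. Our pure-DP lower bound on $n$ has the same form, and we include it for completeness.

Several of our tools have precedents. Low-rank rescaling is due to Dunagan and Vempala [DV08] and was made private in [KMMST24]. Our data potential is the objective of a classical robust scatter estimator [KT91]. Charging dimension reductions to a lattice determinant follows Jiang [Jia23], and the subspace we select comes from the canonical filtration of a lattice [Gra84]. The exponential mechanism was applied to eigenvectors in [KT13], with error linear in $d$. Gaussian mixtures have been combined with correlation inequalities in convex geometry [ENT18] and statistical mechanics [Buc21].

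## 2 Preliminaries

### 2.1 Differential Privacy

Two multisets are *adjacent* if they differ by at most one deletion and at most one insertion. A mechanism is $\varepsilon$-DP if the probability of every event changes by a factor of at most $e^\varepsilon$ between adjacent inputs. It is $\rho$-zCDP if the Rényi divergence $D_\alpha$ between the two output laws is at most $\rho\alpha$ for every $\alpha>1$. We write $m=d+1$ and $\ell=\ln(mu)$.

**Lemma 2.1** ([BS16, MT07, HT10]).

1. $\varepsilon$-DP implies $\varepsilon^2/2$-zCDP. Both $\varepsilon$ and $\rho$ add under adaptive composition.
2. If $t$ records change, then $\varepsilon$ becomes $t\varepsilon$ and $\rho$ becomes $t^2\rho$.
3. Given a finite set $\mathcal E$ and a cost of sensitivity 1, the exponential mechanism is $\varepsilon$-DP. With probability at least $0.99$, its output has cost within $\frac2\varepsilon\ln(100|\mathcal E|)$ of the minimum.
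4. Let $S_0,\dots,S_J$ be vectors whose changes between adjacent inputs have Euclidean lengths summing to at most 2. Adding independent $\mathcal N(0,\frac4\rho I)$ noise to each is $\rho/2$-zCDP. Adding independent noise with density proportional to $e^{-\varepsilon\|\xi\|_2/4}$ is $\varepsilon/2$-DP.

We call the noise in item 4 *standard noise*. It is symmetric and log-concave. In dimension at most $m$ its covariance is at most $\sigma^2I$, where $\sigma=2/\sqrt\rho$ or $\sigma=4\sqrt{m+1}/\varepsilon$, respectively.

### 2.2 Ellipsoids and Correlation

An *ellipsoid* is a set $E=\{x\in U:\|Ax\|_2\le1\}$, where $U\subseteq\mathbb R^m$ is a subspace and $A:U\to\mathbb R^{\dim U}$ is a linear isomorphism. For a finite set $Y$, let $E(Y)$ be the ellipsoid of least volume in $\operatorname{span}Y$ that contains $Y$, with $E(\emptyset)=\{0\}$.

**Lemma 2.2** (John; see [Bal97]). Let $k=\dim\operatorname{span}Y$, and choose coordinates in which $E(Y)$ is the unit ball. There are at most $k^2$ unit vectors $y_l\in Y$ and weights $c_l>0$ with $\sum_lc_ly_ly_l^\top=I$. Moreover, $E(\{y_l\})=E(Y)\subseteq\sqrt k\operatorname{conv}(\pm Y)$.

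**Lemma 2.3** (FKG inequality; see [KR80]). Let $\nu$ be a product probability measure on $[0,\infty)^p$. Let $g>0$ be smooth and bounded, with $\partial_i\partial_j\ln g\ge0$ for $i\ne j$. Under the probability measure proportional to $g\,d\nu$, any two square-integrable, coordinatewise nondecreasing functions have nonnegative covariance.

## 3 Our Method

Append a 1 to every record to obtain the multiset $X=\{(x_i,1)\}\subset\mathbb Z^m$. Let $B=\operatorname{conv}(\pm X)$. Its gauge is
$$\|y\|_B=\min\Big\{\sum_{x\in X}|\lambda_x|:\ y=\sum_{x\in X}\lambda_xx\Big\},$$
which is infinite outside $\operatorname{span}X$. We will estimate $\sum_{x\in X}x$ with small error in this gauge. To do so, we cover all but a few points by ellipsoids whose noise is small relative to $B$.

### 3.1 A Coarse Ellipsoid

The first ellipsoid leaves too many points uncovered, but their number does not depend on $n$.

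**Lemma 3.1.** There is an $\varepsilon_*$-DP mechanism that, with probability at least $0.99$, returns an ellipsoid $E\subseteq5\sqrt m\,B$ with $|X\setminus E|\le N_*$, where $N_*=O(m^5\ell^2/\varepsilon_*)$.

*Proof.* Let $\mathcal E=\{E(Y):Y\subseteq[u]^d\times\{1\}\}$. By Lemma 2.2, $\ln|\mathcal E|=O(m^3\ell)$.

For $E\in\mathcal E$, let $\pi(E)$ be the product of its semi-axes. Since $E$ contains $\dim E$ independent integer vectors, Hadamard's inequality gives $\pi(E)\ge1$. Comparison with a ball of radius $e^\ell$ gives $\pi(E)\le e^{m\ell}$. Define
$$\operatorname{size}(E)=(m\ell+2)\dim E+\ln\pi(E)\in[0,3m^2\ell].$$
Run the exponential mechanism with cost $|X\setminus E|+\Delta\operatorname{size}(E)$, where $\Delta=\frac2{\varepsilon_*}\ln(100|\mathcal E|)$. Suppose that its output $E$ has cost within $\Delta$ of the minimum. Comparison with $E(X)$ gives $|X\setminus E|\le\Delta(1+3m^2\ell)=:N_*$.

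Next let $E'=E(X\cap E)$. It misses no more points than $E$, so $\operatorname{size}(E)\le\operatorname{size}(E')+1$. This forces $E$ and $E'$ to have the same span. In coordinates where $E'$ is the unit ball of $\mathbb R^k$, write $E=\{x:x^\top Qx\le1\}$. Then $\ln\det Q\ge-2$.

The vectors $y_l$ of Lemma 2.2 lie in $E$, so $\operatorname{tr}Q=\sum_lc_ly_l^\top Qy_l\le k$. Hence the eigenvalues $\lambda$ of $Q$ satisfy $\sum(\lambda-1-\ln\lambda)\le2$. Every term is nonnegative, so every $\lambda\ge e^{-3}$. Therefore $E\subseteq e^{3/2}E'\subseteq5\sqrt m\,B$. ∎

### 3.2 Private Selection of Thin Directions

The next routine receives a multiset $Z=\{z_i\}$ in the unit ball of $\mathbb R^k$, and public parameters $N>0$ and $b\ge3$. It uses the loss
$$h(r)=\int_1^b\big(1-e^{-tr/2}\big)\frac{dt}t\in[0,\ln b].$$

> **Algorithm 1: `Thin`$(Z,N,b)$**
> 1. Draw $\beta$ uniformly from $[0,b/N]$.
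> 2. Draw $G\in\mathbb R^{k\times4}$ with density proportional to $\exp\big(-\frac12\|G\|_F^2-\beta\sum_ih(\|G^\top z_i\|_2^2)\big)$.
> 3. If $\|G\|_F^2\ge1/4$, return $W=GG^\top/\|G\|_F^2$. Otherwise return $W=0$.

A nonzero output is positive semidefinite with trace 1. The lemma below says that the data have little mass along the output. It also says that if the output is usually 0, then every vector is a combination of the data with controlled coefficients.

**Lemma 3.2.** `Thin` is $(2b\ln b/N)$-DP on inputs of any size. If $|Z|\le N$, then the following hold.

(a) $\mathsf E\sum_iz_i^\top Wz_i\le64N\ln b/b$.

(b) If $\Pr[W=0]\ge3/4$, there are vectors $q_i\in\mathbb R^k$ with
$$\sum_iz_iq_i^\top=I,\qquad\sum_i\|q_i\|_2\le3b,\qquad\max_i\|q_i\|_2\le6b^{3/2}/N. \tag{2}$$

In terms of the privacy parameter $\varepsilon_0=2b\ln b/N$, the bound in (a) is $128\ln^2b/\varepsilon_0$. It does not involve $k$.

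*Proof.* For each $\beta$, adjacent inputs change the exponent by at most $\beta\ln b$. The same holds for the logarithm of the normalizing constant. This proves privacy. We analyze accuracy in four steps.

*Step 1: a Gaussian mixture.* Let $\nu_\beta$ be the law of a vector $s=(s_i)$ with independent coordinates, each the sum of the points of a Poisson process with intensity $\beta\,dt/t$ on $[1,b]$. Then $\mathsf E_{\nu_\beta}e^{-s_ir/2}=e^{-\beta h(r)}$. Put
$$P_s=I+\sum_is_iz_iz_i^\top,\qquad\Sigma_s=P_s^{-1},\qquad g(s)=(\det P_s)^{-2}.$$
Substitute the Poisson identity into the density of $G$ and integrate over $G$. This shows that $G$ can be generated by drawing $s$ from $\mu_\beta\propto g\,d\nu_\beta$ and then drawing four independent columns from $\mathcal N(0,\Sigma_s)$.

Since $\partial_i\partial_j\ln g=2(z_i^\top\Sigma_sz_j)^2\ge0$, Lemma 2.3 applies to $\mu_\beta$. It also applies to $\nu_\beta$ itself. As $g$ is nonincreasing, the mean of a nondecreasing function under $\mu_\beta$ is at most its mean under $\nu_\beta$. Using $\beta\le b/N$ and subadditivity of the square root, we get
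$$\mathsf E_{\mu_\beta}\sum_is_i\le b^2,\qquad\mathsf E_{\mu_\beta}\sqrt{s_i}\le\beta\int_1^b\frac{dt}{\sqrt t}\le\frac{2b^{3/2}}N. \tag{3}$$

*Step 2: differentiation in $\beta$.* Let $F(s)=\ln\operatorname{tr}\Sigma_s$ and $v_i(s)=z_i^\top\Sigma_sz_i\in[0,1]$. Both are nonincreasing in $s$. For bounded measurable $H$, the generator of the compound Poisson process gives
$$\frac d{d\beta}\mathsf E_{\nu_\beta}H=\sum_i\int_1^b\mathsf E_{\nu_\beta}\big[H(s+te_i)-H(s)\big]\frac{dt}t .$$
We apply this to $g$ and to $gF$. The latter is bounded because $|F|\le\ln k+\ln\det P_s$. Write
$$a_{i,t}(s)=g(s+te_i)/g(s)=(1+tv_i)^{-2}.$$
The quotient rule yields
$$\frac d{d\beta}\mathsf E_{\mu_\beta}F=\sum_i\int_1^b\Big(\mathsf E_{\mu_\beta}\big[a_{i,t}\,(F(s+te_i)-F(s))\big]+\operatorname{Cov}_{\mu_\beta}(a_{i,t},F)\Big)\frac{dt}t .$$
The function $a_{i,t}$ is nondecreasing and $F$ is nonincreasing. By Lemma 2.3, the covariance is at most 0.

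For the other term, the Sherman–Morrison formula and $\|\Sigma_sz_i\|_2\ge v_i$ give
$$F(s+te_i)-F(s)\le-\frac{tv_i^2}{(1+tv_i)\operatorname{tr}\Sigma_s}.$$
For $v\in[0,1]$, the inequality $(1+bv)^2\ge4bv$ gives
$$\int_1^b\frac{v^2\,dt}{(1+tv)^3}=\frac v2\Big(\frac1{(1+v)^2}-\frac1{(1+bv)^2}\Big)\ge\frac{(v-1/b)_+}8 .$$
Therefore
$$-\frac d{d\beta}\mathsf E_{\mu_\beta}F\ge\frac18\,\mathsf E_{\mu_\beta}\sum_i\frac{(v_i-1/b)_+}{\operatorname{tr}\Sigma_s}.$$
At $\beta=0$ we have $F=\ln k$. In general $\operatorname{tr}\Sigma_s\ge k/(1+\sum_is_i)$, so (3) and Jensen's inequality give $\mathsf E_{\mu_\beta}F\ge\ln k-\ln(1+b^2)$. Averaging over $\beta\in[0,b/N]$, we obtain
$$\mathsf E\sum_i\frac{(v_i-1/b)_+}{\operatorname{tr}\Sigma_s}\le\frac{8N}b\ln(1+b^2). \tag{4}$$

*Step 3: proof of (a).* Fix $s$, and work in an eigenbasis of $\Sigma_s$ with eigenvalues $c_j$. Then $\|G\|_F^2=\sum_jc_j\chi_j$, where the $\chi_j$ are independent chi-squared variables with four degrees of freedom. Since $\mathsf E[1/\chi_j]=1/2$, convexity gives
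$$\mathsf E\big[\|G\|_F^{-2}\mid s\big]\le\frac1{2\operatorname{tr}\Sigma_s}. \tag{5}$$
By sign symmetry, $\mathsf E[W\mid s]$ is diagonal. Its $j$-th entry is at most $\mathsf E[c_j\chi_j/\max\{\|G\|_F^2,1/4\}\mid s]$. The numerator increases with $\chi_j$ and the reciprocal of the denominator decreases, so this mean is at most the product of their means. Thus
$$\mathsf E[W\mid s]\preceq\min\{2/\operatorname{tr}\Sigma_s,\,16\}\,\Sigma_s,$$
and consequently
$$\mathsf E[z_i^\top Wz_i\mid s]\le\frac{2(v_i-1/b)_+}{\operatorname{tr}\Sigma_s}+\frac{16}b .$$
Summing and using (4) gives $\frac{16N}b(1+\ln(1+b^2))\le64N\ln b/b$.

*Step 4: proof of (b).* Let $\mathcal G$ be the event $\operatorname{tr}\Sigma_s\le1/2$. Outside $\mathcal G$, (5) and Markov's inequality give $\Pr[W=0\mid s]\le1/4$. The hypothesis of (b) therefore implies $\Pr[\mathcal G]\ge1/2$.

On $\mathcal G$, the matrix $P_s-I=\sum_is_iz_iz_i^\top$ has inverse $(I-\Sigma_s)^{-1}\Sigma_s$. Define
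$$q_i=\mathsf E\big[s_i(P_s-I)^{-1}z_i\mid\mathcal G\big].$$
Then $\sum_iz_iq_i^\top=I$ and $\|q_i\|_2\le4\,\mathsf E[\mathbf 1_{\mathcal G}\,s_i\|\Sigma_sz_i\|_2]$. On $\mathcal G$ we also have
$$\sum_is_i\|\Sigma_sz_i\|_2^2=\operatorname{tr}(\Sigma_s-\Sigma_s^2)\le1/2.$$
Hence $s_i\|\Sigma_sz_i\|_2\le\sqrt{s_i/2}$. By Cauchy–Schwarz, also $\sum_is_i\|\Sigma_sz_i\|_2\le\sqrt{\sum_is_i/2}$. The two inequalities in (2) now follow from (3). ∎

### 3.3 Shrinking an Ellipsoid

We now shrink an ellipsoid repeatedly along the output of `Thin`. Each round also inflates it slightly in all directions, which recovers points that have fallen outside. When the ellipsoid becomes too flat for the integer lattice, we pass to a subspace.

A subspace is *rational* if it is spanned by integer vectors. For a rational subspace $V$ in the domain of $A$, let $\det_A(V)$ be the covolume of the lattice $A(V\cap\mathbb Z^m)$ in its span, with $\det_A(\{0\})=1$. Given $\eta$ with $1/\eta\in\mathbb N$, set
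$$L=\lceil\ln(mu/\eta)\rceil,\qquad T=mL/\eta,\qquad\Psi_A(V)=L\dim V-\ln{\det}_A(V).$$
Only finitely many rational subspaces have covolume below a given bound, so $\Psi_A$ attains its maximum. Let $b$ be the least integer $b\ge3$ with $64\ln b/b\le\eta^2/m$. Then $b=O(m\eta^{-2}\log(m/\eta))$.

Given a state $(U,A)$, we write $z_x=Ax/\sqrt{1+\|Ax\|_2^2}$ for $x\in U$.

> **Algorithm 2: `Shrink`$(Y,N,\eta)$**, for a multiset $Y\subset[u]^d\times\{1\}$
>
> Start with $U=\mathbb R^m$ and $A=e^{-L}I$. Repeat the following for $T$ rounds.
> 1. Let $W=\texttt{Thin}(\{z_x:x\in Y\cap U\},N,b)$. If $U=\{0\}$, take $W=0$.
> 2. Replace $A$ by $(I+W)^{1/2}A$.
> 3. Replace $U$ by a rational subspace of $U$ that maximizes $\Psi_A$, keeping $U$ if it is a maximizer. Restrict $A$ to it, and identify the image isometrically with $\mathbb R^{\dim U}$.
> 4. Replace $A$ by $e^{-\eta/m}A$.
>
> Return the state $(U,A)$ at the start of a uniformly random round, and its ellipsoid $E$.

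**Lemma 3.3.** `Shrink` accesses $Y$ only through at most $T$ calls that are each $(2b\ln b/N)$-DP. If $|Y|\le N$, then with probability at least $1-52\eta$ both of the following hold:

(a) there are vectors $q_x$ satisfying (2) for the returned family $\{z_x:x\in Y\cap U\}$;

(b) $|Y\setminus E|\le N/2$.

*Proof.* The state is a function of the previous outputs of `Thin`, which gives the privacy claim. For accuracy we use two potentials.

*The lattice potential.* We claim that at the start of each round, $U$ maximizes $\Psi_A$ among its rational subspaces. Initially $\Psi_A(V)\le2L\dim V$, because integer lattices have covolume at least 1, and equality holds for $V=\mathbb R^m$. Step 3 restores the property. Step 4 preserves it, since it adds $\eta\dim V/m$ to $\Psi_A(V)$.

It follows that $\Gamma=\Psi_A(U)+\dim U$ is nonnegative between rounds. Initially $\Gamma\le3mL$.

If $W=0$, steps 2 and 3 change nothing. If $W\ne0$, step 2 shortens no vector, so it increases no $\Psi_A(V)$. It decreases $\Psi_A(U)$ by $\frac12\ln\det(I+W)\ge\frac12\ln2>\frac13$. Thus, if step 3 keeps $U$, then $\Gamma$ falls by at least $1/3$. If step 3 selects a proper subspace, its value of $\Psi_A$ is at most the old maximum and the dimension drops, so $\Gamma$ falls by at least 1. Step 4 raises $\Gamma$ by at most $\eta$.

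Hence at most $3(3mL+\eta T)=12\eta T$ rounds have $W\ne0$. Let $p$ be the probability that step 1 gives $W\neq0$ at the returned state. Then $\mathsf Ep\le12\eta$, so $p\le1/4$ except with probability $48\eta$. In that case Lemma 3.2(b) gives (a), which is vacuous if $U=\{0\}$.

*The data potential.* Let
$$\Phi=\sum_{x\in Y\cap U}\ln(1+\|Ax\|_2^2)\ge0.$$
Initially $\Phi\le\eta^2N$. Step 2 raises $\Phi$ by $\sum_x\ln(1+z_x^\top Wz_x)$. By Lemma 3.2(a), this increase has conditional mean at most $\eta^2N/m$.

Suppose that step 3 selects $V$ and thereby discards a point $x$. The integer lattice of $V+\mathbb Rx$ contains $(V\cap\mathbb Z^m)+\mathbb Zx$, so
$${\det}_A(V+\mathbb Rx)\le{\det}_A(V)\,\|Ax\|_2 .$$
The maximality of $V$ forces $\|Ax\|_2\ge e^L$. Thus each discarded point lowers $\Phi$ by at least $2L$.

Step 4 raises no term of $\Phi$. The function $y\mapsto\ln(1+e^y)$ has slope at least $1/2$ for $y\ge0$. So each point that still has $\|Ax\|_2>1$ after step 4 lowers $\Phi$ by at least $\eta/m$ in that step.

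Let $o_t$ be the number of such points after round $t$, with $o_0=0$. Let $r$ be the total number of discarded points. Summing the changes gives
$$\mathsf E\Big[2Lr+\frac\eta m\sum_{t<T}o_t\Big]\le\eta^2N+T\eta^2N/m\le2\eta LN .$$
Since $\eta/m=L/T$, we obtain $\mathsf E|Y\setminus E|\le\mathsf E[r+\frac1T\sum_{t<T}o_t]\le2\eta N$. So (b) fails with probability at most $4\eta$. ∎

### 3.4 The Estimator

For a sufficiently large absolute constant $C$, we use the following parameters:
$$\begin{aligned}
\text{under zCDP:}\quad&\tau=Cm^{3/2}\ln^2m\,\sqrt{\ell/\rho},&&\varepsilon_*=\sqrt{\rho/2};\\
\text{under pure DP:}\quad&\tau=Cm^2\ln^2m\cdot\ell/\varepsilon,&&\varepsilon_*=\varepsilon/4.
\end{aligned}$$
Let $J$ be the least positive integer with $2^J\tau\ge N_*$. Since $\tau\ge1/\varepsilon_*$, we have $J=O(\log(m\ell))$.

We first obtain an ellipsoid $E_0$ from Lemma 3.1 and remove the points that it contains. Then, for $j=J,J-1,\dots,1$, we run `Shrink` on the remaining points with $N=2^j\tau$ and $\eta=1/(1000j^2)$, and remove the points in the returned ellipsoid $E_j$.

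For $0\le j\le J$, let $A_j$ be the map defining $E_j$, and let $X_j$ be the points removed by $E_j$. With independent standard noises $\xi_j$, we compute
$$\hat S=\sum_{j=0}^JA_j^{-1}\Big(\sum_{x\in X_j}A_jx+\xi_j\Big).$$
We write $\hat S=(y,t)\in\mathbb R^d\times\mathbb R$ and return $y/t$, or 0 if $t=0$.

**Theorem 3.1.** The estimator is $\rho$-zCDP, respectively $\varepsilon$-DP. There is a number $c=O(\tau)$ such that, for all $n\ge c$, it has optimality ratio $c$ in every norm.

*Proof.* Once the earlier ellipsoids are fixed, adjacent datasets leave adjacent multisets of remaining points. Phase $j$ has $b_j=O(j^5m\log m)$. It makes $T_j=O(j^3m\ell)$ calls, each with privacy parameter $\varepsilon_j=O(j^62^{-j}m\log^2m/\tau)$. Therefore
$$\sum_jT_j\varepsilon_j=O\Big(\frac{m^2\ell\log^2m}\tau\Big),\qquad\sum_jT_j\varepsilon_j^2=O\Big(\frac{m^3\ell\log^4m}{\tau^2}\Big).$$
For large $C$, these phases use at most a quarter of the budget in either model. Lemma 3.1 uses another quarter. Each record contributes a vector of length at most 1 to at most one of the inner sums in $\hat S$. By Lemma 2.1, the noisy sums use the remaining half.

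We turn to accuracy. Except with probability $0.01+\sum_j52/(1000j^2)<0.1$, the conclusions of Lemmas 3.1 and 3.3 hold in all phases. Here conclusion (b) of each phase supplies the size bound needed by the next. Condition on such ellipsoids. At most $\tau$ points are never removed, so their sum has gauge at most $\tau$.

Since $E_0\subseteq5\sqrt m\,B$, we have $\mathsf E\|A_0^{-1}\xi_0\|_B\le5m\sigma$. For $j\ge1$, (2) gives
$$A_j^{-1}\xi_j=\sum_x\langle q_x,\xi_j\rangle A_j^{-1}z_x .$$
Each $A_j^{-1}z_x$ equals $x$ times a number in $(0,1]$, so it lies in $B$. Hence $\mathsf E\|A_j^{-1}\xi_j\|_B\le\sigma\sum_x\|q_x\|_2\le3b_j\sigma$.

The total noise therefore has expected gauge $O(J^6\sigma m\log m)$. Since $J^6=O(\sqrt{m\ell})$, this is $O(\tau)$ in both models. By Markov's inequality, there is $c=O(\tau)$ such that, with overall probability at least $2/3$,
$$\hat S=\sum_i(1+\lambda_i)(x_i,1)\quad\text{with}\quad\sum_i|\lambda_i|\le c/2 .$$
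If $n\ge c$, then $t=n+\sum_i\lambda_i\ge n/2$. The set $K(\mathcal D)$ is symmetric and convex, and it contains every $x_i-f(\mathcal D)$. We conclude that
$$\frac yt-f(\mathcal D)=\frac1t\sum_i\lambda_i\big(x_i-f(\mathcal D)\big)\in\frac cnK(\mathcal D).\qquad∎$$

**Remark 3.1.** We have no polynomial-time implementation of three steps: the selection in Lemma 3.1, the sampling in `Thin`, and the choice of subspace in `Shrink`. We leave open whether the same ratio can be attained efficiently, and whether the factors of $\log d$ are necessary.

## 4 Lower Bounds

We use a packing argument. The dataset has about $d/2$ clusters, and the position of each carries $\Omega(d\log u)$ bits. An output that is close to the span of the data, and gives weight to some cluster, reveals that cluster to anyone who knows the others.

**Theorem 4.1.** Suppose that $u^d\ge2^{48}$. There is a number $\tau_0$, with $\tau_0=\Omega(d^{3/2}\sqrt{\log u/\rho})$ under $\rho$-zCDP and $\tau_0=\Omega(d^2\log u/\varepsilon)$ under $\varepsilon$-DP, such that the following hold.

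(a) If $n\le\tau_0$, no private mechanism returns a point in the affine hull of every dataset with probability $2/3$. In particular, none has a finite ratio in every norm.

(b) If $n>\tau_0$, every private mechanism with ratio $c$ in every norm has $c>\tau_0/3$. This remains true if accuracy is required only in norms $\sqrt{x^\top Qx}$ where $Q$ has condition number $\mathrm{poly}(du)$.

*Proof.* Let $k=\lfloor d/2\rfloor$ and $d'=d-k$. Set $t=\lfloor\sqrt{d'\ln u/(4\rho)}\rfloor$ under zCDP and $t=\lfloor d'\ln u/(2\varepsilon)\rfloor$ under pure DP. In both cases $t\ge1$. Let $\tau_0=kt$.

Draw $Z_1,\dots,Z_k$ independently and uniformly from $[u]^{d'}$. Fix integers $0\le t_j\le t$ with sum $\min\{n,kt\}$. The dataset $\mathcal D_Z$ has $t_j$ copies of $(e_j,Z_j)$ for each $j$, and its other records are 0. For a point $(a,y)\in\mathbb R^k\times\mathbb R^{d'}$, define
$$R_Z(a,y)=y-\sum_ja_jZ_j,\qquad F_j(Z)=\{(a,y):\|R_Z(a,y)\|_2<|a_j|/2\}.$$

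Fix $j$ and all $Z_l$ with $l\ne j$. As $Z_j$ varies over the grid, the sets $F_j(Z)$ are disjoint. Let $P_0$ be the output law when $Z_j=0$. Then $P_0(F_j(Z))$ has average at most $u^{-d'}$ over $Z_j$.

Under zCDP, the output law on $\mathcal D_Z$ has divergence $D_2\le2\rho t^2$ from $P_0$. Cauchy–Schwarz gives
$$\Pr[M(\mathcal D_Z)\in F_j(Z)]\le e^{\rho t^2}\sqrt{P_0(F_j(Z))}.$$
Under pure DP, the corresponding bound is $e^{\varepsilon t}P_0(F_j(Z))$. In either case the average over $Z_j$ is at most $u^{-d'/4}$. With $H=d\log_2u\ge48$, a union bound gives
$$\Pr_{Z,M}\Big[M(\mathcal D_Z)\in\bigcup_jF_j(Z)\Big]\le ku^{-d'/4}\le\frac H2\,2^{-H/8}\le\frac38 . \tag{6}$$

For (a), every point of the affine hull has $R_Z=0$ and $\sum_ja_j=1$. It therefore lies in some $F_j(Z)$, and (6) rules out success probability $2/3$.

For (b), consider the norm
$$\|(a,y)\|_Z^2=\Big(\sum_ja_j\Big)^2+\|a\|_2^2+4k^2\|R_Z(a,y)\|_2^2 .$$
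The map $(a,y)\mapsto(a,R_Z(a,y))$ and its inverse have entries bounded by $u$, so the condition number is $\mathrm{poly}(du)$. In this norm $\mathcal D_Z$ has diameter $\sqrt2$. Its mean has $R_Z=0$ and $a_j=t/n$ for all $j$.

If $c\le kt/3$, then with probability at least $2/3$ the error is less than $kt/(2n)$. In that event $\sum_ja_j>kt/(2n)$, so some $a_j>t/(2n)$. Also $\|R_Z\|_2<t/(4n)$. The output then lies in $F_j(Z)$, which contradicts (6). ∎

## 5 Extension to the Convex Hull Problem

Guarantee (1) places the output in the affine hull of the data. It need not place it in the convex hull, since the mean can be very close to the boundary. The last inequality in (2) lets us keep all coefficients positive.

Run `Shrink`$(X,n,1/1000)$ once, and let $(U,A)$ be the result. With standard noise $\xi$, compute
$$(y,t)=A^{-1}\Big(\sum_{x\in X\cap U}z_x+\xi\Big).$$
Return $y/t$, or 0 if $t=0$.

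**Theorem 5.1.** Let $\tau$ be as in Section 3.4, and let $n\ge C'\tau$ for a sufficiently large absolute constant $C'$. This mechanism is $\rho$-zCDP, respectively $\varepsilon$-DP, and it returns a point of $\operatorname{conv}(\mathcal D)$ with probability at least $2/3$.

*Proof.* The call to `Shrink` costs no more privacy than phase $j=1$ in Theorem 3.1. The noisy sum uses half of the budget.

With probability at least $0.94$, both conclusions of Lemma 3.3 hold, with $b=O(m\log m)$. Condition on such a state. In particular, $X\cap U$ is nonempty.

Each $\langle q_x,\xi\rangle$ is symmetric and log-concave, with standard deviation at most $\sigma\|q_x\|_2$. It therefore has exponential tails at that scale. Let $\lambda_x$ be this variable clipped to absolute value at most $\theta\sigma\|q_x\|_2$. For a suitable $\theta=O(\log b)$,
$$\mathsf E\,|\langle q_x,\xi\rangle-\lambda_x|\le\frac{\sigma\|q_x\|_2}{30b}.$$
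By (2), the remainder $\xi'=\xi-\sum_x\lambda_xz_x$ has $\mathsf E\|\xi'\|_2\le\sigma/10$. So $\|\xi'\|_2\le\sigma$ with probability at least $0.9$.

In that event, a second use of (2) gives $\xi=\sum_x\lambda_x'z_x$, where $\lambda'_x=\lambda_x+\langle q_x,\xi'\rangle$ satisfies
$$|\lambda_x'|\le(\theta+1)\sigma\cdot\frac{6b^{3/2}}n=O\Big(\frac{\sigma m^{3/2}\log^{5/2}m}n\Big)=O(\tau/n)<1 .$$
Thus $(y,t)=\sum_x(1+\lambda'_x)A^{-1}z_x$ is a combination of lifted records with positive coefficients. Dividing by its last coordinate gives a convex combination of records. ∎

By Theorem 4.1(a), this sample size is optimal in both privacy models up to a factor polylogarithmic in $d$.
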